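\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\begin{document}
\title{Tight Bounds for the Estimation of Transient Service with Bounded Backlog}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimal probing method of Becker and Fidler estimates the transient service of a system in two phases. The second phase causes little backlog, but the first is a burst that floods the system. This paper determines the cost of doing without the burst. We consider deterministic, time-variant, min-plus linear systems with unit peak rate over $t$ time-slots, and open-loop probes whose backlog must never exceed $b$. The deviation of the system from additivity is assumed to have a known bound $\Delta\le b$. Let $N=t/b\ge2$ and $\gamma=1-\Delta/b$. The number of probes needed to estimate the burst response conservatively within $b$ is $\log_2N+O(1)$ for a link, $\Theta(\log N)$ for tandems of any length, $\Theta(\gamma^{-1}\ln(1+\gamma N))$ for super-additive systems, and $N+O(1)$ in general. We prove the lower bounds and devise schemes that attain them. In particular, any two-probe method with this accuracy needs a budget of $t/4$, and at $b=\Delta$ tandems need exponentially fewer probes than super-additive systems. For random super-additive systems, whose departure distributions are assumed to be measured exactly, a variant yields non-stationary service curves with explicit losses in accuracy and violation probability.
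\end{abstract}

\section{Introduction}
Sleep scheduling and other start-up effects make the service of a network depend on the time since its last regeneration. Becker and Fidler~\cite{bf15,bf16} describe such transients by non-stationary service curves and estimate them by \emph{minimal probing}. A burst is sent first, and its response is used as the shape of a second probe. For a deterministic super-additive system, the backlog of the second probe equals the deviation of the service from additivity, and it bounds the error of the estimate.

Bursts disturb other traffic and can drive a network out of its linear regime~\cite{lfv10}. This is one of the objections to burst probing in~\cite{bf15}, and it applies equally to the first phase of minimal probing. If the system happens to sleep, the whole burst is queued. It is natural to ask whether \emph{all} probes can be made as gentle as the second one, and how many probes this takes.

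We answer this question for deterministic systems with a bounded peak rate and open-loop probes. Let $t$ be the horizon, $b$ the permitted backlog, and $\Delta\le b$ a known bound on the backlog of the second phase. Extending a probe by $b$ units at a time recovers the burst response after $\lceil t/b\rceil$ steps, and we show that this is optimal in general, up to one probe. Super-additivity, which is an obstacle in~\cite{bf15}, allows much faster schemes: service that has been discovered can empty the system between many experiments within the same probe. The number of probes becomes logarithmic in $t/b$ if $b$ exceeds $\Delta$ by a constant factor. It returns to linear as $b$ approaches $\Delta$, and we determine the entire transition. Tandems of links have no such transition and need logarithmically many probes even at $b=\Delta$. Thus the operators $\min$ and $\otimes$, which both preserve super-additivity~\cite[Lemmas 1 and 2]{bf15}, differ exponentially in their measurement cost. We are not aware of earlier bounds on the number of probes for service curve estimation under a backlog constraint.

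Sec.~\ref{sec:model} defines the problem and states the main result. Sec.~\ref{sec:lower} proves the lower bounds. Sec.~\ref{sec:upper} develops matching schemes and an extension to random systems. Related works are credited where they are used, and Sec.~\ref{sec:concl} concludes.

\section{System Model}
\label{sec:model}
We recall the deterministic model of~\cite{bf15} (Sec.~\ref{sec:systems}) and add the backlog constraint (Sec.~\ref{sec:problem}).

\subsection{Time-variant Systems}
\label{sec:systems}
Time takes the values $0,1,\dots,t$, counted from a regeneration point. A \emph{system} is a function $S(\tau,s)$, $0\le\tau\le s\le t$, that is non-decreasing in $s$ and satisfies $0\le S(\tau,s)\le s-\tau$. Hence, the unit of data is one slot at peak rate. A \emph{probe} is a non-decreasing function $A$ with $A(0)=0$. For univariate functions we write $A(\tau,s)=A(s)-A(\tau)$, and $[z]_+=\max\{z,0\}$. The departures and the backlog $B=A-D$ are
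\begin{align}
D(s)&=A\otimes S(s)=\min_{\tau\in[0,s]}\{A(\tau)+S(\tau,s)\},\label{eq:conv}\\
B(s)&=\max_{\tau\in[0,s]}\{A(\tau,s)-S(\tau,s)\}.\label{eq:backlog}
\end{align}

A system is \emph{super-additive} if $S(\tau,s)\ge S(\tau,v)+S(v,s)$ for all $\tau\le v\le s$. Its service can then only grow when an interval is enlarged. It is a \emph{link} if equality always holds. A \emph{tandem} is a convolution of any finite number of links $S^i$, i.e.,
\begin{equation}
S(\tau,s)=\min_{\tau=u_0\le\dots\le u_n=s}\ \sum_{i=1}^nS^i(u_{i-1},u_i).
\label{eq:tandem}
\end{equation}
Tandems are super-additive, and so is the minimum of two super-additive systems~\cite[Lemmas 1 and 2]{bf15}.

The \emph{burst response} is $G(s)=S(0,s)$. Minimal probing measures $G$, sends the probe $A=G$, and reports the lower estimate $G(\tau,t)-B(t)$ of $S(\tau,t)$. The peak backlog of the second probe is the \emph{deviation from additivity}
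\begin{equation*}
\Delta_S=\max_{\tau\le s\le t}\{S(0,s)-S(0,\tau)-S(\tau,s)\}.
\end{equation*}

\subsection{Probing with Bounded Backlog}
\label{sec:problem}
Fix integers $b\ge1$ and $\Delta\ge0$, and let
\begin{equation*}
N=t/b\ge2,\qquad\gamma=1-\Delta/b .
\end{equation*}
We consider four nested classes: the links, the tandems, the super-additive systems, and all systems, in each case restricted to $\Delta_S\le\Delta$. Every link has $\Delta_S=0$.

A \emph{scheme} is a deterministic procedure that knows $t$, $b$, $\Delta$, and the class. It sends one probe per regeneration cycle and observes $D$ on $[0,t]$. As in~\cite{bf15}, probes are open-loop, i.e., each depends only on the responses to earlier probes. The scheme is \emph{safe} if $B(s)\le b$ for all $s$, all of its probes, and all systems of the class. This is the queueing analogue of safe learning of dynamical systems as formulated in~\cite{acst}. The scheme has \emph{accuracy} $\eta$ if its output $F$ satisfies $G-\eta\le F\le G$ for all systems of the class. Let $K^*$ be the least worst-case number of probes of a safe scheme with accuracy $b$.

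\begin{thm}[Number of probes]
\label{thm:main}
Let $b\ge\Delta$ and $\Phi=\gamma^{-1}\ln(1+\gamma N)$, with $\Phi=N$ if $\gamma=0$. Then
\begin{enumerate}
\renewcommand{\theenumi}{\roman{enumi}}
\item for links, $\log_2N\le K^*\le\lceil\log_2N\rceil+16$;
\item for tandems, $K^*=\Theta(\log N)$;
\item for super-additive systems, $K^*=\Theta(\Phi)$;
\item for all systems, $N-1\le K^*\le\lceil N\rceil$.
\end{enumerate}
The implied constants are absolute. The upper bounds in i), iii), and iv) hold even for accuracy zero. For tandems, any accuracy $\eta\in(0,b]$ is achieved safely with
\begin{equation}
\lceil\log_2N\rceil+16+6\lceil\log_{4/3}(t/\eta)\rceil
\label{eq:tandemcount}
\end{equation}
probes.
\end{thm}

Once $G$ is known, the second phase of minimal probing is safe, so that one further probe reproduces the estimate of~\cite{bf15}. For tandems, our output has the additional property that $G-F$ is non-decreasing. By~\eqref{eq:backlog}, the probe $F$ then causes no more backlog than $G$, and its estimate is at most $\eta$ below that of~\cite{bf15}.

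For illustration take $N=10^4$ and $b=\Delta$. A link needs between 14 and 30 probes, and a tandem of any length at most 228. For super-additive systems, Lemma~\ref{lem:lowsuper} below shows that at least 4999 are needed.

\section{Lower Bounds}
\label{sec:lower}
The three bounds share one argument. If $S'\le S$ and $D=A\otimes S$, then~\eqref{eq:conv} shows that $A\otimes S'=D$ if and only if
\begin{equation}
S'(\tau,s)\ge D(s)-A(\tau)\quad\text{for all }\tau\le s.
\label{eq:same}
\end{equation}
The right-hand side is the estimate from an arbitrary probe in~\cite{bf15}, which goes back to the deconvolution method of~\cite{lfv10}.

Run a safe scheme with accuracy $b$ on a system $S^\circ$ of the class, and denote its probes and responses by $A_k,D_k$ for $k=1,\dots,K$. We construct systems $S_0\le S_1\le\dots\le S_K\le S^\circ$ of the class such that $S_k$ satisfies~\eqref{eq:same} for $A_k,D_k$, and therefore for all earlier probes. The scheme cannot distinguish $S_k$ from $S^\circ$ after $k$ probes, and it sends $A_{k+1}$ to both. Safety implies
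\begin{equation}
A_{k+1}(\tau,s)\le S_k(\tau,s)+b\quad\text{for all }\tau\le s.
\label{eq:limit}
\end{equation}
The output is the same for $S_K$ and $S^\circ$, so that
\begin{equation}
S^\circ(0,t)-S_K(0,t)\le b.
\label{eq:end}
\end{equation}

\subsection{Links and General Systems}
\begin{lem}[Growth of the known service]
\label{lem:lowlink}
In each of the four classes $K^*\ge\log_2N$. In the class of all systems $K^*\ge N-1$.
\end{lem}
Equivalently, the first bound states that $K$ probes require $b\ge t/2^K$. No two-probe method can avoid a worst-case backlog proportional to the horizon, even for a single link.
\begin{proof}[Proof of Lemma~\ref{lem:lowlink}]
Let $S^\circ(\tau,s)=s-\tau$, so that $D_k(s-1,s)\in[0,1]$. Let $S_0=0$ and let $S_k$ be the link with capacity $\max_{j\le k}D_j(s-1,s)$ in slot $s$. Then $S_k(\tau,s)\ge D_k(\tau,s)\ge D_k(s)-A_k(\tau)$, which is~\eqref{eq:same}. By~\eqref{eq:limit},
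\begin{equation*}
S_{k+1}(0,t)\le S_k(0,t)+A_{k+1}(t)\le2S_k(0,t)+b.
\end{equation*}
Hence $S_K(0,t)\le(2^K-1)b$, and~\eqref{eq:end} gives $t\le2^Kb$.

For the second bound use $S_k(\tau,s)=\min\{s-\tau,kb\}$, which has $\Delta_{S_k}=0$. By induction, \eqref{eq:limit} gives $D_{k+1}(t)\le A_{k+1}(t)\le(k+1)b$, so that $S_{k+1}$ satisfies~\eqref{eq:same}. Now~\eqref{eq:end} gives $t\le(K+1)b$.
\end{proof}

\subsection{Super-additive Systems}
\begin{lem}[A rate hidden by a latency]
\label{lem:lowsuper}
Consider super-additive systems with $\Delta\ge1$, and let $\beta=b/\Delta$. If $b\ge\Delta$, then
\begin{equation}
1+\beta+\dots+\beta^{K^*}\ge t/(b+\Delta).
\label{eq:geom}
\end{equation}
If $b<\Delta$ and $(1-\beta)t>b+\Delta$, no safe scheme has accuracy $b$.
\end{lem}
The hard systems are the minimum of a latency-rate server and a slightly slower link. The slower link shows only after it has built up a queue that outlasts the latency. A safe probe has little room to build such a queue.
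\begin{proof}[Proof of Lemma~\ref{lem:lowsuper}]
All systems in this proof depend only on $\ell=s-\tau$. Define
\begin{equation*}
S^\circ(\ell)=[\ell-\Delta]_+,\quad S_k(\ell)=\min\{S^\circ(\ell),(1-\rho_k)\ell\},
\end{equation*}
where $\rho_{k+1}=\rho_k/(\beta+\rho_k)$. We take $\rho_0=1$ if $\beta\ge1$ and $\rho_0=1-\beta$ otherwise. In both cases $\beta+\rho_k\ge1$, so that $\rho_k$ is non-increasing.

As a minimum of super-additive functions, $S_k$ is super-additive. For $u\ge0$ we have $S_k(u+\ell)-S_k(u)\le\ell\le S^\circ(\ell)+\Delta$. Since $S_k(u)\ge(1-\rho_k)u-\Delta$, the same difference is at most $(1-\rho_k)\ell+\Delta$. Hence $\Delta_{S_k}\le\Delta$, and likewise $\Delta_{S^\circ}\le\Delta$.

We verify~\eqref{eq:same} for $S_{k+1}$ by induction. Let $z=D_{k+1}(s)-A_{k+1}(\tau)$. By~\eqref{eq:conv}, $z\le S^\circ(\ell)$, which settles the case $\ell\le\Delta$. For $\ell>\Delta$ it shows that $Y=\ell-z\ge\Delta$. Further, $D_{k+1}(s)\le A_{k+1}(s-\Delta)$, so that~\eqref{eq:limit} gives $z\le(1-\rho_k)(\ell-\Delta)+b$. Rearranging,
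\begin{equation*}
\rho_k\ell\le Y+(\beta+\rho_k-1)\Delta\le(\beta+\rho_k)Y.
\end{equation*}
Thus $z\le(1-\rho_{k+1})\ell$, as required.

Finally, \eqref{eq:end} gives $\rho_Kt\le b+\Delta$. If $\beta\ge1$, the recursion $1/\rho_{k+1}=1+\beta/\rho_k$ yields~\eqref{eq:geom}. If $\beta<1$, then $\rho_K=1-\beta$ for every $K$.
\end{proof}

It remains to deduce the lower bound of Theorem~\ref{thm:main} iii). For $\gamma\ge1/2$ we have $\Phi\le2\ln(1+N)\le3\log_2N$, and Lemma~\ref{lem:lowlink} applies. For $0<\gamma<1/2$ we have $\beta-1\ge\gamma$ and $\ln\beta\le2\gamma$. Then~\eqref{eq:geom} gives
\begin{equation*}
\beta^{K^*+1}\ge1+\gamma N/2\ge\sqrt{1+\gamma N},
\end{equation*}
so that $K^*+1\ge\Phi/4$. For $\gamma=0$ it gives $K^*+1\ge N/2$. Since $K^*\ge1$, we obtain $K^*\ge\Phi/8$ in all cases.

We note that delayed feedback does not remove these bounds. Suppose that no feedback arrives during the first $\phi$ slots of a probe, where $2b\le\phi\le t$. Replace each system above by $S(\min\{\tau,\phi\},\min\{s,\phi\})$. It stays in its class and has no departures after $\phi$, so that the bounds hold with $\phi$ in place of $t$.

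\section{Measurement-based Estimation}
\label{sec:upper}
Known methods limit the probing load in two ways. Rate scanning raises a constant rate step by step~\cite{lfv10,lfl14}, but it recovers only convex service curves~\cite{bf15}. Minimal backlogging, e.g.,~\cite{nam}, addresses stationary systems and relies on feedback to release new probe packets. Our basic step is an open-loop version of the fixed-point equation of window flow control~\cite{chang}, where the response from one cycle takes the place of the acknowledgements in the next. We apply it to many time intervals at once and merge the results. The pairwise merging of intervals is familiar from time-parallel simulation of queues~\cite{glm}.

We introduce the basic step in Sec.~\ref{sec:window} and use it to partition the horizon in Sec.~\ref{sec:bisect}. Super-additive systems, tandems, and random systems follow in Secs.~\ref{sec:merge}--\ref{sec:random}. Throughout, $b\ge\Delta$.

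\subsection{Window Probes}
\label{sec:window}
A \emph{profile} on a block $(x,y]$ is a non-decreasing function $F$ on $[x,y]$ with $F(x)=0$. To \emph{send} $F$ means that $A(x,\tau)=F(\tau)+b$ for $\tau\in(x,y]$. Without earlier arrivals, the response is
\begin{equation*}
RF(s)=\min\Bigl\{S(x,s),\min_{\tau\in(x,s]}\{F(\tau)+b+S(\tau,s)\}\Bigr\}.
\end{equation*}
It is again a profile, and $R$ is monotone in $F$. The backlog stays within $b$ exactly if $RF\ge F$. We then call $F$ \emph{feasible}. Explicitly, this means that for $x<\tau\le s\le y$
\begin{equation}
F(s)\le S(x,s),\qquad F(\tau,s)\le S(\tau,s)+b.
\label{eq:feasible}
\end{equation}
The \emph{concatenation} of $F_1$ on $(x,v]$ and $F_2$ on $(v,y]$ equals $F_1(s)$ for $s\le v$ and $F_1(v)+F_2(s)$ for $s>v$.

\begin{lem}[Window iteration]
\label{lem:window}
\mbox{}
\begin{enumerate}
\renewcommand{\theenumi}{\roman{enumi}}
\item The zero profile is feasible. If $F$ is feasible, so is every profile $F'$ with $F\le F'\le RF$.
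\item If $S$ is super-additive, the concatenation of feasible profiles is feasible.
\item Fix $s\in(x,y]$, $e\ge0$, and $M\in[0,\infty]$. Suppose that a function $H$ satisfies $S(\tau,s)\ge H(\tau,s)-\Delta$ and $F(\tau)\ge\min\{H(x,\tau)-e,M\}$ for all $\tau\in[x,s]$. Then, with $e'=\max\{\Delta,e-\gamma b\}$,
\end{enumerate}
\begin{align}
RF(s)&\ge\min\{S(x,s),H(x,s)-e+\gamma b,M+b\}\label{eq:prog1}\\
&\ge\min\{H(x,s)-e',M+b\}.\label{eq:prog2}
\end{align}
\end{lem}
\begin{proof}[Proof of Lemma~\ref{lem:window}]
i) We have $R0\ge0$ and $RF'\ge RF\ge F'$.

ii) Only intervals that straddle $v$ need to be checked in~\eqref{eq:feasible}. Add $F_2(s)\le S(v,s)$ to the inequalities~\eqref{eq:feasible} for $F_1$ at time $v$, and use super-additivity.

iii) If $F(\tau)\ge M$, then $F(\tau)+b+S(\tau,s)\ge M+b$. Otherwise this sum is at least $H(x,\tau)-e+b+H(\tau,s)-\Delta$. This proves~\eqref{eq:prog1}, and $S(x,s)\ge H(x,s)-\Delta$ gives~\eqref{eq:prog2}.
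\end{proof}

The upper bound of Theorem~\ref{thm:main} iv) follows. Send $0,R0,R^20,\dots$ on $(0,t]$. All of these are feasible, and~\eqref{eq:prog1} with $H=G$ and $e=0$ gives $\min\{G,kb\}\le R^k0\le G$. Since $G\le t$, the response to probe $\lceil N\rceil$ is $G$.

From here on, $S$ is super-additive. We call an interval $(u,v]$ a \emph{drain} if $S(u,v)\ge b$.

\begin{lem}[Parallel blocks]
\label{lem:parallel}
Let a probe send profiles on disjoint blocks and nothing elsewhere.
\begin{enumerate}
\renewcommand{\theenumi}{\roman{enumi}}
\item If $B(x)=0$ for a block $(x,y]$ with profile $F$, then $D(x,s)=RF(s)$ for $s\in[x,y]$.
\item If all profiles are feasible and a drain lies between any two consecutive blocks, then $B\le b$ throughout and $B(x)=0$ for every block.
\end{enumerate}
\end{lem}
\begin{proof}[Proof of Lemma~\ref{lem:parallel}]
For $\tau\le v\le s$, super-additivity gives
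\begin{equation}
A(\tau)+S(\tau,s)\ge D(v)+S(v,s).
\label{eq:restart}
\end{equation}
i) Take $v=x$. Since $D(x)=A(x)$, the terms $\tau<x$ can be omitted from~\eqref{eq:conv}.

ii) The first block starts empty. If a block $(x,y]$ starts empty, i) and feasibility give $B\le b$ on it. Up to the start of the next block, \eqref{eq:restart} with $v=y$ gives $D(s)\ge\min\{A(y),D(y)+S(y,s)\}$. Hence $B(s)\le[b-S(y,s)]_+$, which is zero once the drain has passed.
\end{proof}

\subsection{Bisection}
\label{sec:bisect}
At the outset no drain is known. Each drain that is found separates two experiments in the next probe, so that their number can double. We call a probe $H$ a \emph{reference} if its backlog never exceeds $\Delta$. In particular, $G$ is a reference. By~\eqref{eq:backlog}, every reference satisfies
\begin{equation}
H(\tau,s)\le S(\tau,s)+\Delta\le s-\tau+b.
\label{eq:peak}
\end{equation}

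\begin{lem}[Cells]
\label{lem:cells}
With $\lceil\log_2N\rceil$ safe probes, $(0,t]$ can be partitioned into at most $\lceil N\rceil$ cells such that each cell, except possibly the last, contains a drain, and $H(x,y)\le8b$ for each cell $(x,y]$ and each reference $H$.
\end{lem}
\begin{proof}[Proof of Lemma~\ref{lem:cells}]
We maintain a set of disjoint drains. The maximal intervals that they leave uncovered are \emph{gaps}. Each gap $(p,q]$ has a marker $z\in[p,q]$ with $H(z,q)\le2b$. Initially, there is one gap $(0,t]$ with marker $t$.

In each gap with $z>p$, let $x=p+\lfloor(z-p)/2\rfloor$ and send the zero profile on $(x,q]$. By Lemma~\ref{lem:parallel}, one safe probe serves all gaps. By~\eqref{eq:prog2} with $e=\Delta$ and $M=0$,
\begin{equation*}
\min\{H(x,s)-\Delta,b\}\le R0(s)\le S(x,s).
\end{equation*}
If $R0(q)<b$, then $H(x,q)\le2b$ and we move the marker to $x$. Otherwise let $y$ be the first time with $R0(y)\ge b$. Then $(x,y]$ is a new drain. It has $H(x,y-1)\le2b$, and thus $H(x,y)\le4b$ by~\eqref{eq:peak}. We give the gap $(p,x]$ the marker $x$ and the gap $(y,q]$ the marker $\max\{y,z\}$, discarding empty gaps.

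In every case the distance from the start of a gap to its marker is at least halved. After $\lceil\log_2N\rceil$ probes it is at most $b$, so that $H(p,q)\le4b$ by~\eqref{eq:peak}. Now divide $(0,t]$ at the right ends of the drains. Each cell consists of at most one gap and one drain. Drains have length at least $b$, which bounds the number of cells.
\end{proof}

Consider a partition of $(0,t]$ into blocks that are unions of cells, each with a feasible profile. By Lemma~\ref{lem:parallel}, we can send the odd-numbered blocks in one probe and the even-numbered blocks in another, and replace every $F$ by $RF$. We call these two probes a \emph{sweep}.

For a link we may take $\Delta=0$. Starting from zero, eight sweeps over the cells give $F(s)=G(x,s)$ on each cell $(x,y]$, by~\eqref{eq:prog2} with $H=G$ and $e=0$. The concatenation is $G$, which completes the proof of Theorem~\ref{thm:main} i).

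\subsection{Merging of Blocks}
\label{sec:merge}
If $\gamma N<1$, then $\Phi\ge N\ln2$, and the upper bound in iii) follows from iv). Let $\gamma N\ge1$ and define
\begin{gather*}
h=\lceil1/\gamma\rceil,\qquad L=\lceil\log_2(\gamma N)\rceil,\\
K_0=\lceil\log_2N\rceil+2h(8+L).
\end{gather*}
After the bisection, group the cells into blocks of $h$ consecutive cells, the last possibly fewer. These are the blocks of level $0$, and their number is at most $\lceil\gamma N\rceil\le2^L$. Starting from zero, perform $8h$ sweeps. A reference increases by at most $8hb$ on such a block. Hence~\eqref{eq:prog2} with $e=\Delta$ shows that
\begin{equation}
F(s)\ge H(x,s)-\Delta\quad\text{for }s\in[x,y]
\label{eq:invariant}
\end{equation}
on each block $(x,y]$ and for each reference $H$.

To form the next level, concatenate the blocks and their profiles in pairs from the left, carrying over an unpaired last block. The profiles remain feasible and satisfy~\eqref{eq:invariant} with $2\Delta$ in place of $\Delta$. By~\eqref{eq:prog2} with $M=\infty$, each sweep reduces this deficit by $\gamma b$ until it is $\Delta$. As $h\gamma b\ge\Delta$, $h$ sweeps restore~\eqref{eq:invariant}.

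Level $L$ is complete after $K_0$ probes and consists of the block $(0,t]$. Here $S(x,s)=G(s)$, so that~\eqref{eq:prog1} with $H=G$ reduces the deficit to zero in $h$ further probes. The total $K_0+h$ is $O(\Phi)$, because $h\le2/\gamma$, $\gamma N\ge1$, and $\ln(1+N)\le\Phi$. This completes the proof of Theorem~\ref{thm:main} iii).

We note that the safety of this scheme uses only super-additivity. A wrong value of $\Delta$ may cost accuracy, but the backlog stays within $b$ and the output remains conservative.

\subsection{Tandems}
\label{sec:tandem}
The progress in~\eqref{eq:prog2} vanishes at $b=\Delta$. For tandems we obtain progress from the Monge property. That property and the resulting representation by non-negative densities are classical, see e.g.~\cite{bkr,ggk}. We include the short proof.

\begin{lem}[Trips]
\label{lem:trips}
For a tandem there are numbers $\mu(i,j)\ge0$ such that $S(\tau,s)=\sum_{\tau<i\le j\le s}\mu(i,j)$.
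\end{lem}
\begin{proof}[Proof of Lemma~\ref{lem:trips}]
By additivity, the sum in~\eqref{eq:tandem} is a sum of functions of the single variables $u_0,\dots,u_n$. For $i<j$, take optimal sequences for $(i-1,j)$ and $(i,j-1)$. Their componentwise minimum and maximum are sequences for $(i-1,j-1)$ and $(i,j)$ with the same total cost. Hence
\begin{multline*}
\mu(i,j):=S(i-1,j)+S(i,j-1)\\-S(i-1,j-1)-S(i,j)\ge0.
\end{multline*}
With $\mu(j,j)=S(j-1,j)$, the formula follows by induction on $s-\tau$.
\end{proof}

We call $(i,j)$ a \emph{trip} of mass $\mu(i,j)$ that ends at $j$. It \emph{crosses} $v$ if $i\le v<j$. The trips inside $(x,s]$ that cross $v$ have mass
\begin{equation*}
X(x,v,s)=S(x,s)-S(x,v)-S(v,s).
\end{equation*}
All trips that cross $v$ have mass $X(0,v,t)\le\Delta\le b$. Therefore Lemma~\ref{lem:window} iii) applies on a cell $(x,y]$ with $H(s)=S(x,s)$ and $e=0$. Since $S(x,y)\le G(x,y)\le8b$, \eqref{eq:prog1} shows that eight sweeps reveal $S(x,\cdot)$ exactly on every cell. What remains unknown are the trips that cross cell boundaries.

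\subsubsection{Testing a Cut}
The scheme keeps a set of \emph{cuts}, initially all interior cell boundaries. They divide $(0,t]$ into \emph{segments}. For a cut $v$, let $(x,v]$ and $(v,y]$ be the adjacent segments. We maintain two invariants:
\begin{itemize}
\item on each segment $(u,u']$, the function $S(u,\cdot)$ is known;
\item for each cut $v$, numbers $\kappa_v(j)$ are known that vanish outside $(v,y]$ and satisfy $0\le\kappa_v(j)\le\sum_{x<i\le v}\mu(i,j)$ on $(v,y]$.
\end{itemize}
Initially $\kappa_v=0$. Define a profile on $(x,y]$ by $F_v(s)=S(x,s)$ for $s\le v$ and
\begin{equation*}
F_v(s)=S(x,v)+S(v,s)+\sum_{j\le s}\kappa_v(j)\quad\text{for }s>v.
\end{equation*}
Its error $E(s)=S(x,s)-F_v(s)$ is zero up to $v$ and non-decreasing. Consequently $F_v(\tau,s)\le S(\tau,s)+X(x,\tau,s)$, and $F_v$ is feasible.

A \emph{test} of $v$ sends $F_v$, observes $g=RF_v-F_v$, and adds $[g(j)-g(j-1)]_+$ to $\kappa_v(j)$ for each $j\in(v,y]$. The total amount added is its \emph{gain}. Let $e_v=E(y)$, and let $\sigma_v$ be the mass of the trips that cross both $v$ and $y$. A test reduces $e_v$ by its gain.

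\begin{lem}[Gain of a test]
\label{lem:gain}
A test preserves the invariants, and its gain lies between $\min\{e_v,(e_v+\sigma_v)/2\}$ and $e_v$.
\end{lem}
In particular, the gain is zero exactly if $e_v=0$. The bound needs no slack between $b$ and $\Delta$, because trips that end later occupy a part of $\Delta$ that the probe does not yet have to fill.
\begin{proof}[Proof of Lemma~\ref{lem:gain}]
By the definition of $R$,
\begin{equation}
g(s)=E(s)-\max_{\tau\in(x,s]}[E(\tau)+X(x,\tau,s)-b]_+.
\label{eq:gain}
\end{equation}
The maximum is non-decreasing in $s$, so that $[g(j)-g(j-1)]_+\le E(j)-E(j-1)$. This preserves the invariants and bounds the gain by $e_v$.

As $g(v)=0$, the gain is at least $\max_sg(s)$. Let $\theta=\min\{e_v,(e_v+\sigma_v)/2\}$, which we may assume to be positive, and let $s>v$ be the first time with $E(s)\ge\theta$. By~\eqref{eq:gain} it suffices to show that
\begin{equation}
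E(s)-E(\tau)+b-X(x,\tau,s)\ge\theta
\label{eq:goal}
\end{equation}
for all $\tau\in(x,s]$. For $\tau\le v$ this follows from $E(\tau)=0$ and $X\le b$. For $\tau=s$ it follows from $b\ge e_v$. Let $v<\tau<s$. The trips that cross $v$ and end after $s$ have mass at least $e_v-E(s)+\sigma_v$. They cross $\tau$ and are not counted in $X(x,\tau,s)$. Hence
\begin{equation*}
b-X(x,\tau,s)\ge e_v-E(s)+\sigma_v.
\end{equation*}
Since $E(\tau)<\theta$, the left side of~\eqref{eq:goal} is at least $e_v+\sigma_v-\theta\ge\theta$.
\end{proof}

\subsubsection{Removing Cuts}
Number the cuts from the left. The blocks of cuts that agree modulo three are separated by a segment, which contains a drain. Three probes therefore test all cuts.

A \emph{stage} tests all cuts twice, using six probes. A cut is \emph{settled} if its second test has gain zero, in which case $F_v=S(x,\cdot)$ on $(x,y]$. In each maximal run of consecutive settled cuts, the stage then removes the last cut, the third last, and so on. No two neighbors are removed, which preserves the first invariant. The second is preserved since segments only grow.

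\begin{lem}[Contraction]
\label{lem:contract}
Let $w_v=X(0,v,t)-\sum_j\kappa_v(j)$, and let $U=\sum_vw_v$ over the current cuts. A stage reduces $U$ to at most $3U/4$.
\end{lem}
\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Take $U$, $e_v$, and $\sigma_v$ at the start of the stage, and put $\sigma_0=0$. A trip that crosses $v$ and is not inside $(x,y]$ crosses $x$ or $y$. Hence $w_v\le e_v+\sigma_x+\sigma_v$ and
\begin{equation*}
U\le2\sum\nolimits_v(e_v+\sigma_v).
\end{equation*}
The stage reduces $U$ by $U_1+U_2$, where $U_1$ is the total gain and $U_2$ is the sum of the values $w_v$ of the removed cuts after their tests.

If $v$ is not settled, its first test did not gain all of $e_v$, so it gained at least $(e_v+\sigma_v)/2$. If $v$ is settled, it gained $e_v$, and either $v$ or its right neighbor $y$ is removed. Trips that cross both $v$ and $y$ lie inside the test block of neither cut. So both $w_v$ and $w_y$, where $y$ is a cut, remain at least $\sigma_v$, and we charge $\sigma_v$ to the removed one. Each removed cut is charged at most twice. It follows that $\sum_v(e_v+\sigma_v)\le2U_1+2U_2$, and thus $U_1+U_2\ge U/4$.
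\end{proof}

\subsubsection{Accuracy of the Estimate}
Initially $U\le(\lceil N\rceil-1)b<t$, so that $U\le\eta$ after $\lceil\log_{4/3}(t/\eta)\rceil$ stages. For $j$ in the segment that starts at $v$, and with $\kappa_0=0$ and $F(0)=0$, we output
\begin{equation*}
F(j-1,j)=S(v,j)-S(v,j-1)+\kappa_v(j).
\end{equation*}
By Lemma~\ref{lem:trips}, $G(j-1,j)-F(j-1,j)=\sum_{i\le v}\mu(i,j)-\kappa_v(j)$. These differences vanish on the first segment. On any other they are non-negative and sum to at most $w_v$. Hence $G-F$ is non-decreasing and at most $\eta$. The number of probes is~\eqref{eq:tandemcount}, which completes the proof of Theorem~\ref{thm:main}.

If the links have integer capacities, all quantities above are integers. Then $\eta=1/2$ recovers $G$ exactly with $O(\log t)$ probes.

\subsection{Non-stationary Service Curves}
\label{sec:random}
Finally, let $S$ be random, with every realization a super-additive system. A \emph{phase} repeats one probe over independent regeneration cycles. We assume that it yields the exact distribution of the departure process, i.e., we do not treat sampling errors. A function $\mathcal S^\varepsilon$ is a non-stationary service curve in the sense of~\cite{bf15} if, for each $s$, $\mathsf P[S(\tau,s)\ge\mathcal S^\varepsilon(\tau,s)\ \forall\tau\le s]\ge1-\varepsilon$.

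\begin{thm}[Random systems]
\label{thm:random}
Let $\gamma N\ge1$, let $h,L,K_0$ be as in Sec.~\ref{sec:merge}, and let $\xi>0$ with $\varepsilon=K_0t\xi<1$. Under the above assumptions, $K_0=O(\Phi)$ phases yield a function $\mathcal S^\varepsilon$ with two properties.
\begin{enumerate}
\renewcommand{\theenumi}{\roman{enumi}}
\item On a set of realizations of probability at least $1-\varepsilon$, all $K_0$ probes have backlog at most $b$ at all times, and $S\ge\mathcal S^\varepsilon$.
\item Let $H$ be any probe whose backlog satisfies $\mathsf P[B(s)>\Delta]\le\xi$ for each $s$. Then $\mathcal S^\varepsilon(0,s)\ge H(s)-\Delta$ and, for all $\tau\le s$,
\end{enumerate}
\begin{equation}
\mathcal S^\varepsilon(\tau,s)\ge H(\tau,s)-8hb-(L+1)\Delta.
\label{eq:random}
\end{equation}
\end{thm}
The estimate that~\cite{bf15} obtains from a probe $H$ is $H(\tau,s)$ minus a backlog quantile. So~\eqref{eq:random} compares our estimate with those of all sufficiently gentle probes at once, without knowing any of them. The minimal probe is included whenever it meets the condition in ii). We do not claim that the additive loss or the ratio $\varepsilon/\xi$ is optimal.
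\begin{proof}[Proof of Theorem~\ref{thm:random}]
Run the first $K_0$ probes of the scheme of Secs.~\ref{sec:bisect} and~\ref{sec:merge} with one change. For a block $(x,y]$ with profile $F$ and $s\in(x,y]$, let $Z(s)$ be the largest $z\le s-x$ with
\begin{equation*}
\mathsf P[B(x)=0\text{ and }D(x,s)<z]\le\xi.
\end{equation*}
With $Z(x)=0$, use $F'(s)=\max\{F(s),\max_{u\in[x,s]}Z(u)\}$ in place of $RF(s)$. All probes are then deterministic. The restriction $z\le s-x$ ensures that intervals accepted as drains have length at least $b$.

Let $\Psi$ be the set of realizations in which none of the at most $K_0t$ events $\{B(x)=0,\,D(x,s)<Z(s)\}$ occurs. Then $\mathsf P[\Psi]\ge1-\varepsilon$. For $S\in\Psi$, we show by induction that all profiles are feasible and all accepted drains are drains. If this holds before a phase, Lemma~\ref{lem:parallel} gives $B\le b$, $B(x)=0$, and $RF\ge Z$ on each block. Thus $F\le F'\le RF\le S(x,\cdot)$, and Lemma~\ref{lem:window} i) and ii) complete the step.

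Next, fix $H$ as in ii) and a time $s$. With probability at least $1-\xi$, we have $S(\tau,s)\ge H(\tau,s)-\Delta$ for all $\tau\le s$. This implies $H(\tau,s)\le s-\tau+b$. If $F$ satisfies the hypothesis of Lemma~\ref{lem:window} iii), then on the same event the deterministic right side of~\eqref{eq:prog2} is at most $RF(s)\le s-x$. By Lemma~\ref{lem:parallel} i), it is therefore at most $Z(s)$, and~\eqref{eq:prog2} holds for $F'$. These two facts are all that the proofs of Lemma~\ref{lem:cells} and~\eqref{eq:invariant} use about $H$. Hence $H$ increases by at most $8hb$ on each block of level $0$, and the final profile $F_I$ of each block $I$ of each level satisfies~\eqref{eq:invariant}.

Assign the value $F_I(u)$ to the initial piece $(x,u]$ of the block $I=(x,y]$. Define $\mathcal S^\varepsilon(\tau,s)$ as the largest total value of disjoint initial pieces inside $(\tau,s]$. On $\Psi$ it is at most $S(\tau,s)$ by~\eqref{eq:feasible} and super-additivity, which proves i).

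The block of level $L$ gives the bound for $\tau=0$. In general, let $x\ge\tau$ be the first boundary of level $0$, so that $H(\tau,x)\le8hb$. If $x\ge s$, \eqref{eq:random} is trivial. Otherwise take the block of highest level that starts at $x$. If it ends before $s$, it is the right member of a pair, and a block of higher level starts at its end. Continuing in this way covers $(x,s]$ by at most $L+1$ initial pieces. Each loses at most $\Delta$ by~\eqref{eq:invariant}, which proves~\eqref{eq:random}.
\end{proof}

\section{Conclusions}
\label{sec:concl}
We determined how far the intrusiveness of minimal probing can be reduced for deterministic systems with a bounded peak rate and open-loop probes. With a fixed number of probes, a backlog proportional to the horizon is unavoidable. With more probes, any known bound on the backlog of the second phase can be met throughout. At this budget, links and tandems need logarithmically many probes, whereas super-additive systems need linearly many, and we found the order of the trade-off for every larger budget. The scheme for super-additive systems also yields non-stationary service curves of random systems. The best possible losses in that setting, and the effect of finitely many samples, remain open.

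\end{document}
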